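# HOW MANY FLOW COEFFICIENTS DOES THE FLOW SET WITH PARTIAL ORDER NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lifted cover inequalities for the flow set with partial order give the same coefficient to every flow variable they contain. We determine how much can be achieved by valid inequalities with this property when the coefficients of the binary variables are arbitrary.

Such inequalities describe the convex hull for all capacities and budgets if and only if the order has width at most two and becomes a lattice when a least and a greatest element are adjoined. For these orders we give an explicit complete description, which is separated by one minimum cut computation. For general orders we measure a relaxation by the factor by which the flow must be scaled down, with the other variables fixed, to reach the convex hull. Over orders of width at most $w$, the worst-case factor is exactly $w$ for the lifted cover inequalities. It is $\Theta(1+(\log w)/k)$ for the family of all valid inequalities with at most $k$ distinct nonzero flow coefficients. Both lower bounds hold for unit capacities and orders of height two.

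*Keywords:* Fixed-charge flow; precedence constraints; lattices; strength of valid inequalities.

## 1. Introduction

We study the coefficients that the flow variables must have in a strong formulation of the flow set with partial order. The data are a finite set $N$ of arcs with capacities $u$, a budget $b$, and a partial order $P=(N,\preccurlyeq)$ with Hasse diagram $(N,A)$. The polytope, introduced by Atamtürk and Zhang (2008), is

$$\mathcal F:=\operatorname{conv}\{(x,y)\in\{0,1\}^N\times\mathbb R^N:\ y(N)\le b,\ \ 0\le y_i\le u_ix_i\ \ (i\in N),\ \ x_i\ge x_j\ \ ((ij)\in A)\},$$

where $y(C):=\sum_{i\in C}y_i$. Their cutting planes have the form

$$y(C)+\sum_i\alpha_i(1-x_i)\le b, \tag{1}$$

and their analysis concerns the lifting coefficients $\alpha$. The flow always enters as a plain sum. We ask what this restriction costs, and for which orders it costs nothing.

Call a vector $\mu$, and any inequality $\mu y\le\pi_0+\pi x$, *$k$-valued* if $\mu$ has at most $k$ distinct nonzero entries. No condition is placed on $\pi$. The 1-valued inequalities therefore include everything obtainable from $y(C)\le b$ by lifting binary variables, sequentially or simultaneously.

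**Motivating examples.** If $X$ is the set of open arcs, the largest possible flow through $C$ is

$$f_C(X):=\min\{b,\ u(C\cap X)\}.$$

Each example below gives a point $(x,y)\notin\mathcal F$ such that, for every $C$, some point of $\mathcal F$ with the same $x$ sends at least $y(C)$ through $C$. No valid 1-valued inequality cuts off such a point (Lemma 1).

*Example 1.* Take three incomparable arcs with $u=(2,2,3)$ and $b=3$. Checking the eight binary vectors $x$ shows that

$$2y_1+2y_2+y_3\le 2+2x_1+2x_2+x_3$$

is valid. At $x=(\frac12,\frac12,\frac12)$, $y=(1,1,1)$ its two sides are $5$ and $9/2$. For $C\ne\{1,2\}$, write $x$ as the average of the sets $\{1,2\}$ and $\{3\}$. For $C=\{1,2\}$, use $\{1\}$ and $\{2,3\}$. In either case the average of $f_C$ is at least $y(C)$.

*Example 2.* Let arcs $1,2$ each precede arcs $3,4$, with $u=(2,2,3,3)$ and $b=3$. The inequality

$$3y_1+3y_2+4y_3+4y_4\le 6x_1+6x_2$$

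is valid, since its left side is at most $0$, $6$, $12$ when $x_1+x_2=0,1,2$. At $x=(\frac23,\frac23,\frac13,\frac13)$, $y=(\frac13,\frac13,\frac56,\frac56)$ its two sides are $26/3$ and $8$.

For $C=N$, write $x$ as the average of $\{1\},\{2\},N$. The average of $f_C$ is then $7/3=y(N)$. For other $C$, use $\emptyset,\{1,2,3\},\{1,2,4\}$. For $|C|=1,2,3$ the average of $f_C$ is at least $1,\frac53,2$, while $y(C)$ is at most $\frac56,\frac53,2$.

In both examples, different sets $C$ call for different decompositions of $x$. We characterize the orders on which this conflict can occur and determine how large its effect can be.

**Relevant literature.** Complete descriptions of $\mathcal F$ by 1-valued inequalities are known for equal capacities without precedences (Padberg et al., 1985), for total orders with equal capacities (Kis, 2005), and for total orders with arbitrary capacities (Atamtürk and Zhang, 2008). We know of no earlier characterization of the orders that admit such descriptions, and of no worst-case bound for these cuts under a partial order. Without precedences, unequal flow coefficients arise from the lifting of Gu et al. (1999). The work on the knapsack face of $\mathcal F$ (Boyd, 1993; van de Leensel et al., 1999; Boland et al., 2012) involves no flow variables.

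Comparing classes of inequalities by a scaling factor follows Goemans (1995). Other restrictions on the form of inequalities have been studied by Dey et al. (2015) for sparsity and by Faenza et al. (2018) for pitch.

Our complete description uses a theorem of Tankov (2011) on bivariate distributions. For two unrelated chains it reduces to the classical opposite-order coupling for Monge transportation problems (Hoffman, 1963). A condition similar to that of Lemma 4 appears, as "chain ladders", in the work of Aramova et al. (2000) on Gröbner bases. Section 6.1 uses two standard devices, dyadic splitting of a decreasing rearrangement and rounding at random thresholds.

**Outline.** Sections 2 and 3 contain definitions and three membership criteria. In Section 4 we prove that 1-valued inequalities suffice for all data exactly when $P$, with a least and a greatest element adjoined, is a lattice of width at most two. Section 5 shows that the lifted cover inequalities lose a factor of exactly $w$ in the worst case on orders of width $w$. Section 6 proves the tight bound $\Theta(1+(\log w)/k)$ for $k$-valued inequalities. Section 7 closes with two open questions.

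## 2. Definitions and Assumptions

From here on, members of $N$ are called *elements*, and *arc* means an arc of a Hasse diagram. The *width* $w$ of $P$ is the largest size of an antichain. By Dilworth (1950), $N$ can be partitioned into $w$ chains. The *height* is the largest size of a chain.

An *ideal* is a subset of $N$ closed under taking predecessors. Let

$$\mathcal O:=\{x\in[0,1]^N:\ x_i\ge x_j,\ (ij)\in A\}.$$

A random ideal $X$ has *marginals* $x$ if $\Pr(i\in X)=x_i$ for all $i$. For $x\in\mathcal O$, the set $L_\theta:=\{i:x_i>\theta\}$ is an ideal, and it has marginals $x$ when $\theta$ is uniform on $[0,1]$.

The order $\hat P$ is obtained from $P$ by adjoining a least element $\hat0$ and a greatest element $\hat1$. Its Hasse arcs form the set $\hat A$. We put $x_{\hat0}=1$ and $x_{\hat1}=0$, and regard every ideal as containing $\hat0$ but not $\hat1$.

We write $\chi^C$ for the incidence vector of $C$, and $y|_C$ for the vector that equals $y$ on $C$ and zero elsewhere. The length of a real interval $I$ is $|I|$. Let $\widehat{\mathcal F}$ be the linear programming relaxation of $\mathcal F$.

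**Definition 1.** For an integer $k\ge1$, $\mathcal F^k$ is the set of points satisfying all $k$-valued inequalities that are valid for $\mathcal F$. Thus $\mathcal F\subseteq\mathcal F^k\subseteq\mathcal F^1\subseteq\widehat{\mathcal F}$.

**Definition 2.** For $\mathcal F\subseteq\mathcal R\subseteq\widehat{\mathcal F}$, the *gap* $\rho(\mathcal R)$ is the least $\rho\ge1$ such that $(x,y/\rho)\in\mathcal F$ for all $(x,y)\in\mathcal R$.

Equivalently, the gap is the largest factor by which $\mathcal R$ overestimates the maximum of a nonnegative linear function of $y$ at a fixed $x\in\mathcal O$.

**Assumption 1.** As in Atamtürk and Zhang (2008), $0<u_i\le b$ for all $i\in N$.

## 3. Preliminaries

For an ideal $X$, let $Y(X)$ be the set of $y\ge0$ with $y(N)\le b$, $y_i\le u_i$ on $X$, and $y_i=0$ off $X$. For $x\in\mathcal O$ define

$$\mathcal F(x):=\{y:(x,y)\in\mathcal F\},\qquad \phi_x(\mu):=\max\{\mu y:\ y\in\mathcal F(x)\}.$$

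Each $Y(X)$ is convex. Hence $y\in\mathcal F(x)$ if and only if $y=\mathbb E\,y^X$ for some random ideal $X$ with marginals $x$ and some flows $y^X\in Y(X)$. In particular,

$$\phi_x(\chi^C)=\max\{\mathbb E f_C(X):\ X\text{ has marginals }x\}. \tag{2}$$

The function $\phi_x$ is nondecreasing and positively homogeneous.

**Lemma 1.** *Let $x\in\mathcal O$ and $y\ge0$.*

1. *$(x,y)\in\mathcal F$ if and only if $\mu y\le\phi_x(\mu)$ for all $\mu\ge0$.*
2. *$(x,y)\in\mathcal F^k$ if and only if $\mu y\le\phi_x(\mu)$ for all $k$-valued $\mu\ge0$.*

*Proof.* The polytope $\mathcal F(x)$ is closed under decreasing coordinates toward zero. So every $\mu\in\mathbb R^N$ satisfies $\phi_x(\mu)=\phi_x(\mu^+)$. Also $\mu y\le\mu^+y$, and $\mu^+$ is $k$-valued whenever $\mu$ is. This proves part 1 and sufficiency in part 2.

For necessity, fix a $k$-valued $\mu\ge0$ and put $g(X):=\max\{\mu y':y'\in Y(X)\}$. Then $\phi_x(\mu)$ is the maximum of $\mathbb E g(X)$ over distributions with marginals $x$. Linear programming duality gives $(\pi_0,\pi)$ with $\pi_0+\pi(X)\ge g(X)$ for all ideals $X$ and $\pi_0+\pi x=\phi_x(\mu)$. The $k$-valued inequality with coefficients $\mu,\pi_0,\pi$ is valid, so $(x,y)\in\mathcal F^k$ implies $\mu y\le\phi_x(\mu)$. □

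**Lemma 2.** *Let $X$ be a random ideal with marginals $x$. If $y\ge0$ and $y(C)\le\mathbb E f_C(X)$ for all $C\subseteq N$, then $y\in\mathcal F(x)$.*

*Proof.* Put $p_Z:=\Pr(X=Z)$. Build a network with a node for each element and a node for each ideal $Z$ with $p_Z>0$. The capacities are $y_i$ from the source to $i$, $p_Zu_i$ from $i$ to each $Z\ni i$, and $p_Zb$ from $Z$ to the sink. Among the cuts whose source side contains exactly the elements of $C$, the least capacity is

$$y(N\setminus C)+\mathbb E f_C(X). \tag{3}$$

This is at least $y(N)$, so a maximum flow saturates the source. The flows entering $Z$, divided by $p_Z$, form a vector $y^Z\in Y(Z)$, and $\sum_Z p_Zy^Z=y$. □

The third criterion allows us to combine partial decompositions of $x$. A *packing* assigns a weight $\nu_X\ge0$ and a flow $y^X\in Y(X)$ to each ideal $X$. It *carries* the vector $\sum_X\nu_Xy^X$. Its *load* on $(ij)\in\hat A$ is the total weight of the ideals that contain $i$ but not $j$. Since each $Y(X)$ is convex, packings can be added and scaled, and loads and carried vectors change linearly.

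**Lemma 3.** *Let $x\in\mathcal O$. If a packing carries $y$ and has load at most $x_i-x_j$ on every $(ij)\in\hat A$, then $y\in\mathcal F(x)$.*

*Proof.* For $i\in N\cup\{\hat0,\hat1\}$ let $z_i:=\sum_{X\ni i}\nu_X$. The load on $(ij)$ is $z_i-z_j$. Thus $r:=x-z$ is nonincreasing along the arcs of $\hat A$, and $r_{\hat1}=0$. Consequently $r$ is a nonnegative combination, of total weight $r_{\hat0}$, of the ideals $\{i:r_i>\theta\}$ with $0\le\theta<r_{\hat0}$. Add these ideals to the packing with zero flow. The result has total weight one, has marginals $x$, and carries $y$. □

## 4. Complete descriptions

### 4.1. Ladder inequalities

Suppose $w\le2$, and partition $N$ into chains $a_1\prec\dots\prec a_m$ and $c_1\prec\dots\prec c_n$, where $n=0$ is allowed. Every ideal is one of the sets

$$X_{pq}:=\{a_1,\dots,a_p,c_1,\dots,c_q\},\qquad 0\le p\le m,\ \ 0\le q\le n.$$

Let $\Gamma$ consist of $(0,0)$, $(m+1,n+1)$, and all pairs $(r,s)$ such that an arc of $A$ joins $a_r$ and $c_s$ in either direction. A *crossing* consists of $(r,s),(r',s')\in\Gamma$ with $r<r'$ and $s>s'$.

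**Lemma 4.** *The arcs of a crossing are directed as $(a_rc_s)$ and $(c_{s'}a_{r'})$. Moreover, $\hat P$ is a lattice if and only if there is no crossing.*

*Proof.* Neither $(0,0)$ nor $(m+1,n+1)$ can belong to a crossing. If the two arcs of a crossing left the same chain, one would be implied by the other through transitivity. If they were $(c_sa_r)$ and $(a_{r'}c_{s'})$, there would be a directed cycle. This proves the first statement.

Given a crossing, both $c_s$ and $a_{r'}$ are upper bounds of $a_r$ and $c_{s'}$. A least upper bound would lie in $\{a_r,c_s\}$ and in $\{c_{s'},a_{r'}\}$, which are disjoint. So $\hat P$ is not a lattice.

Conversely, if $\hat P$ is not a lattice, some pair has two distinct minimal upper bounds. The pair is incomparable, and so are the bounds. We may therefore write the pair as $a_p,c_q$ and the bounds as $a_{p'},c_{q'}$. A directed path from $a_p$ to $c_{q'}$ contains an arc $(a_rc_s)$, and one from $c_q$ to $a_{p'}$ contains an arc $(c_{s'}a_{r'})$. If $r'\le r$, then $a_r$ is an upper bound of the pair strictly below $c_{q'}$, contrary to minimality. Hence $r<r'$, and by symmetry $s'<s$. □

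Write $\xi_p:=x_{a_p}$ and $\eta_q:=x_{c_q}$, with $\xi_0=\eta_0=1$ and $\xi_{m+1}=\eta_{n+1}=0$. For $(r,s)\in\Gamma$, $1\le p\le m$ and $1\le q\le n$, define

$$h^{(r,s)}_{pq}(x):=\min\{\xi_r,\eta_s\}-(\xi_r-\xi_p)^+-(\eta_s-\eta_q)^+ .$$

The constraints of $\mathcal O$ determine which term attains the minimum and the sign of each difference. So $h^{(r,s)}_{pq}$ is affine on $\mathcal O$, and we identify it with that affine function.

For $C\subseteq N$ let $f_{pq}:=f_C(X_{pq})$ and

$$\alpha_p:=f_{p0}-f_{p-1,0},\qquad \beta_q:=f_{0q}-f_{0,q-1},\qquad \delta_{pq}:=f_{p,q-1}+f_{p-1,q}-f_{pq}-f_{p-1,q-1}.$$

Concavity of $t\mapsto\min\{b,t\}$ gives $\delta_{pq}\ge0$. Each choice of pairs $\sigma(p,q)\in\Gamma$ defines a *ladder inequality*

$$y(C)\le\sum_{p=1}^m\alpha_p\xi_p+\sum_{q=1}^n\beta_q\eta_q-\sum_{p=1}^m\sum_{q=1}^n\delta_{pq}\,h^{\sigma(p,q)}_{pq}(x). \tag{4}$$

**Proposition 1.** *If $w\le2$, the ladder inequalities are valid for $\mathcal F$.*

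*Proof.* Let $x=\chi^X$ for an ideal $X$. Telescoping gives

$$f_C(X)=\sum_p\alpha_p\xi_p+\sum_q\beta_q\eta_q-\sum_{p,q}\delta_{pq}\,\xi_p\eta_q. \tag{5}$$

The number $h^{(r,s)}_{pq}(x)$ is an integer at most one, and it equals one only if $\xi_p=\eta_q=1$. Hence $h^{(r,s)}_{pq}(x)\le\xi_p\eta_q$, and the right side of (4) is at least $f_C(X)$. □

*Remark 1.* For a total order, take $n=0$. Then (4) reads $y(C)\le\sum_p\alpha_p\xi_p$. If $u(C)\le b$, this is a sum of capacity constraints. Otherwise $\sum_p\alpha_p=b$, and it is the cover inequality of Atamtürk and Zhang (2008, Theorem 5).

### 4.2. Lattice case

When there is no crossing, a single random ideal attains (2) for all $C$. We obtain it from the following result, which is Theorem 1(ii) of Tankov (2011) applied to the copula $\min\{\xi,\eta\}$.

**Proposition 2** (Tankov). *Let $Z\subseteq[0,1]^2$ be finite, contain $(0,0)$ and $(1,1)$, and be totally ordered componentwise. Then there are random variables $U,V$, each uniform on $[0,1]$, such that for all $\xi,\eta\in[0,1]$,*

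$$\Pr(U\le\xi,\ V\le\eta)=\max_{(z,z')\in Z}\big\{\min\{z,z'\}-(z-\xi)^+-(z'-\eta)^+\big\}. \tag{6}$$

**Theorem 1.** *If $w\le2$ and $\hat P$ is a lattice, then $\mathcal F$ is described by $x\in\mathcal O$, $y\ge0$, and the ladder inequalities.*

*Proof.* Let $(x,y)$ satisfy these constraints. By Lemma 4, $\Gamma$ is totally ordered componentwise, and hence so is $Z:=\{(\xi_r,\eta_s):(r,s)\in\Gamma\}$. Take $U,V$ from Proposition 2 and put

$$X^*:=\{a_p:U\le\xi_p\}\cup\{c_q:V\le\eta_q\}.$$

This random set has marginals $x$ and meets each chain in an initial segment. If an arc $(ij)$ joins the two chains, then (6) gives $\Pr(i,j\in X^*)\ge\min\{x_i,x_j\}=x_j$. Thus $j\in X^*$ implies $i\in X^*$ almost surely, and $X^*$ is a random ideal.

By (6) again,

$$\Pr(a_p,c_q\in X^*)=\max_{\gamma\in\Gamma}h^\gamma_{pq}(x).$$

Let $\sigma(p,q)$ attain this maximum. Taking expectations in (5) shows that the right side of (4) is then $\mathbb E f_C(X^*)$. So $y(C)\le\mathbb E f_C(X^*)$ for every $C$, and $y\in\mathcal F(x)$ by Lemma 2. The reverse inclusion is Proposition 1. □

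**Corollary 1.** *Under the assumptions of Theorem 1, given $x\in\mathcal O$ and $y\ge0$, a most violated ladder inequality can be found by one minimum cut computation in a network with $O(|N|^2)$ nodes.*

*Proof.* The choice of $\sigma$ above is best for every $C$. The probabilities $\Pr(X^*=X_{pq})$ are second differences of (6). By (3), a minimum cut in the network of Lemma 2 gives a set $C$ maximizing $y(C)-\mathbb E f_C(X^*)$. □

### 4.3. All other orders

**Theorem 2.** *For a partial order $P$, we have $\mathcal F=\mathcal F^1$ for all $u$ and $b$ if and only if $w\le2$ and $\hat P$ is a lattice. For every other order there is an instance with $b=3$, $u\in\{2,3\}^N$ and $\rho(\mathcal F^1)\ge13/12$.*

*Proof.* Sufficiency is Theorem 1. Suppose the condition fails. We first find an ideal $X_0$ and disjoint nonempty chains $B_j\subseteq N\setminus X_0$, indexed by the order $Q$ of Example 1 or Example 2, such that

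$$X_0\cup\bigcup_{j\in J}B_j\text{ is an ideal of }P\iff J\text{ is an ideal of }Q. \tag{7}$$

If $w\ge3$, take three incomparable elements as singleton chains, and let $X_0$ be the set of their strict predecessors. Then (7) holds for Example 1.

Otherwise Lemma 4 gives arcs $(a_rc_s)$ and $(c_{s'}a_{r'})$ with $r<r'$ and $s'<s$. Put

$$X_0=X_{r-1,s'-1},\quad B_1=\{a_r\},\quad B_2=\{c_{s'}\},\quad B_3=\{a_{r+1},\dots,a_{r'}\},\quad B_4=\{c_{s'+1},\dots,c_s\}.$$

Let $r-1\le p\le r'$ and $s'-1\le q\le s$. The set $X_{pq}$ fails to be an ideal exactly when $a_{p+1}\prec c_q$ or $c_{q+1}\prec a_p$. In the first case $a_r\preccurlyeq a_{p+1}\prec c_q\preccurlyeq c_s$. Since $(a_rc_s)$ is a Hasse arc, this happens exactly for $(p,q)=(r-1,s)$. Likewise, the second case happens exactly for $(p,q)=(r',s'-1)$. Hence (7) holds for Example 2.

Let $(x',y')$ be the point in the relevant example. Set $x=1$ on $X_0$, $x=x'_j$ on $B_j$, and $x=0$ elsewhere. Give one representative of each $B_j$ the capacity of $j$ and the flow $y'_j$. Give all other elements capacity $3$ and zero flow.

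Comparable elements with equal marginals belong to a random ideal simultaneously, with probability one. By (7), random ideals of $P$ with marginals $x$ therefore correspond exactly to random ideals of $Q$ with marginals $x'$. So $(x,y)\in\mathcal F^1$ by (2) and Lemma 1. Also, if $(x,y/\rho)\in\mathcal F$, then $(x',y'/\rho)$ satisfies the inequality of the example. This forces $\rho\ge10/9$ in the first case and $\rho\ge13/12$ in the second. □

## 5. Strength of cover inequalities

Let $\mathcal F^{\rm cov}$ be $\widehat{\mathcal F}$ strengthened by the lifted cover inequalities numbered (5) and (18) in Atamtürk and Zhang (2008), for all covers and lifting orders. We use two facts from that paper. These inequalities have the form (1) with $\alpha\ge0$ (their Lemma 1). For a cover contained in a chain, they include the inequality of our Remark 1 for that chain (their Theorem 5 and Remark 5).

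**Theorem 3.** *Every instance of width $w$ has $\rho(\mathcal F^{\rm cov})\le w$. For every $w$, equality holds for an instance of height two with unit capacities.*

*Proof.* Let $(x,y)\in\mathcal F^{\rm cov}$, let $K$ be a chain, and let $X$ have marginals $x$. For $C\subseteq K$, Remark 1 and identity (5), applied to $K$, give $y(C)\le\mathbb E f_C(X)$. So $y|_K\in\mathcal F(x)$ by Lemma 2. Averaging over a partition of $N$ into $w$ chains gives $y/w\in\mathcal F(x)$.

For equality, take $w$ incomparable elements and one common successor $t$, with all capacities and $b$ equal to one. Let $x_i=1/w$ for all $i$, $y_i=1/w$ for $i\ne t$, and $y_t=0$. This point lies in $\widehat{\mathcal F}$.

Consider a valid inequality (1) with $\alpha\ge0$. For each minimal element $i\in C$, the feasible point $(\chi^{\{i\}},\chi^{\{i\}})$ forces $\alpha_j=0$ for all $j\ne i$. If $C$ contains two minimal elements, then $\alpha=0$ and our point satisfies (1). Otherwise $y(C)\le1/w$, and feasibility of the origin gives $\alpha(N)\le1$, so (1) holds again. Thus $(x,y)\in\mathcal F^{\rm cov}$.

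A random ideal with marginals $x$ equals $N$ with probability $1/w$ and is otherwise empty. Every point of $\mathcal F(x)$ therefore has total flow at most $1/w$, whereas $y(N)=1$. □

## 6. Strength of $k$-valued inequalities

### 6.1. Upper bound

Fix $x\in\mathcal O$. For $0<s<t\le1$, consider the *window* $W:=\{i\in N:s<x_i\le t\}$. An ideal that meets $W$ contains one of the at most $w$ minimal elements of $W$. Every random ideal with marginals $x$ thus satisfies

$$\Pr(X\cap W\ne\emptyset)\le wt. \tag{8}$$

We first bound the loss within one window. We then show that all windows can be served together at a constant further loss.

**Lemma 5.** *Let $(x,y)\in\mathcal F^k$ and $J:=\lceil\log_2(wt/s)\rceil$. Then*

$$\frac{y|_W}{1+2\lceil J/k\rceil}\in\mathcal F(x).$$

*Proof.* By Lemma 1, (2) and (8), we have $y(W)\le bwt$. Fix $\mu\ge0$. Assign consecutive intervals of lengths $y_i$, $i\in W$, along $(0,y(W)]$ in order of nonincreasing $\mu_i$. Let $\mu^*$ equal $\mu_i$ on the interval of $i$ and zero beyond $y(W)$. Put $z_j:=2^jbs$ and $\tau_j:=\mu^*(z_j)$. Since $z_J\ge y(W)$ and $\mu^*$ is nonincreasing,

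$$\mu\cdot y|_W=\int_0^{z_J}\mu^*\le\int_0^{z_0}\mu^*+\sum_{j=0}^{J-1}\tau_jz_j. \tag{9}$$

For $i\in W$, let $y'_i$ be the length of the part of its interval that lies in $(0,z_0]$, and let $y'=0$ off $W$. Then $y'_i/x_i\le u_i$ on $W$, and $\sum_{i\in W}y'_i/x_i\le z_0/s=b$. So every ideal $X$ can carry the flow $y'_i/x_i$ on each $i\in X\cap W$. Averaging over any random ideal with marginals $x$ gives $y'\in\mathcal F(x)$. Hence the first term on the right of (9) is $\mu y'\le\phi_x(\mu)$.

Next let $G\subseteq\{0,\dots,J-1\}$ with $|G|\le k$. For $i\in W$, round $\mu_i$ down to the nearest member of $\{0\}\cup\{\tau_j:j\in G\}$ and call the result $\bar\mu_i$. Put $\bar\mu=0$ off $W$. Then $\bar\mu$ is $k$-valued and $0\le\bar\mu\le\mu$.

If $j\in G$ and $\tau_j>0$, every point of $(z_j/2,z_j]$ lies in the interval of an element $i$ with $\bar\mu_i\ge\tau_j$. These ranges are disjoint for distinct $j$, so

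$$\tfrac12\sum_{j\in G}\tau_jz_j\le\bar\mu y\le\phi_x(\bar\mu)\le\phi_x(\mu).$$

Splitting the sum in (9) into $\lceil J/k\rceil$ such groups gives $\mu\cdot y|_W\le(1+2\lceil J/k\rceil)\phi_x(\mu)$. Lemma 1 completes the proof. □

The number of nonempty windows is not bounded in terms of $w$, so averaging over them would lose too much. The next lemma shows that a window needs only the part of $x$ that lies near its own range of values.

**Lemma 6.** *Let $y\in\mathcal F(x)$ vanish off $W$, and let $T:=[s/2,\,2wt]$. Then some packing carries $y$ and has load at most $3\,|[x_j,x_i]\cap T|$ on every $(ij)\in\hat A$.*

*Proof.* Write $y=\mathbb E\,y^X$, where $X$ has marginals $x$. Almost surely $y^X$ is supported on $X\cap W$. In particular, it vanishes outside the event $E:=\{X\cap W\ne\emptyset\}$.

Draw $\theta$ uniformly from $[wt,2wt]$ and $\theta'$ uniformly from $[s/2,s]$, independently of each other and of $X$. Put

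$$X':=(X\cup L_\theta)\cap L_{\theta'}.$$

This is an ideal, and the formula respects our conventions for $\hat0$ and $\hat1$. It contains $X\cap W$, so $y^X\in Y(X')$. Give each ideal $Z$ the weight $\Pr(E,\ X'=Z)$, with the conditional mean of $y^X$ on that event as its flow. This packing carries $y$.

Fix $(ij)\in\hat A$ and put $I:=[x_j,x_i]$. The load is $\Pr(E,\ i\in X',\ j\notin X')$. Since $\theta'<\theta$, the condition $j\notin X'$ implies $x_j\le\theta$. The load is therefore at most the sum of the probabilities of two events:

(a) $E$ holds and $x_j\le\theta<x_i$;

(b) $i\in X$, $\ \theta'<x_i\le\theta$, and $j\notin X'$.

By (8) and independence, (a) has probability at most $|I\cap[wt,2wt]|$. Event (b) is impossible unless $s/2<x_i\le2wt$, so assume that these bounds hold.

Suppose first that $x_j\ge s/2$, so that $I\subseteq T$. In event (b), either $i\in X$ and $j\notin X$, or else $j\in X$ and $x_j\le\theta'<x_i$. The first alternative has probability $|I|$. The second requires $x_j\le s$, and so its probability is

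$$x_j\,\frac{|I\cap[s/2,s]|}{s/2}\le2\,|I\cap[s/2,s]|.$$

The intervals $[s/2,s]$ and $[wt,2wt]$ are disjoint, so the load is at most $3|I|=3|I\cap T|$.

Suppose now that $x_j<s/2$. Then (b) has probability at most

$$x_i\Pr(\theta'<x_i)=x_i\min\Big\{1,\frac{x_i-s/2}{s/2}\Big\}\le2(x_i-s/2)=2|I\cap T|.$$

Adding the bound for (a) again gives at most $3|I\cap T|$. □

**Theorem 4.** *For every instance of width $w$ and every $k\ge1$,*

$$\rho(\mathcal F^k)\le6+12\left\lceil\frac{2\log_2(2w)}{k}\right\rceil .$$

*Proof.* Let $(x,y)\in\mathcal F^k$. Put $t_r:=(4w)^{-r}$ and $W_r:=\{i:t_{r+1}<x_i\le t_r\}$ for $r\ge0$. Elements with $x_i=0$ have $y_i=0$, so $y=\sum_ry|_{W_r}$.

Each window has $wt_r/t_{r+1}=4w^2$. By Lemma 5, $y|_{W_r}/\kappa\in\mathcal F(x)$, where $\kappa:=1+2\lceil2\log_2(2w)/k\rceil$. Apply Lemma 6 to each of these vectors. The corresponding intervals are

$$T_r=[t_{r+1}/2,\ 2wt_r]=[t_{r+1}/2,\ t_{r-1}/2].$$

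Apart from their endpoints, no point lies in more than two of them. The sum of the packings therefore carries $y/\kappa$ and has load at most $6(x_i-x_j)$ on each $(ij)\in\hat A$. Dividing its weights by six and applying Lemma 3 gives $y/(6\kappa)\in\mathcal F(x)$. □

### 6.2. Lower bound

The construction places points on a line and gives each pair of points a total capacity inversely proportional to the square of their distance. For any one set of pairs, some partition of the points serves a constant fraction of that set's capacity. However, no decomposition serves all distance scales at once.

Let $V:=\{1,\dots,M\}$, and let $d_e$ be the distance between the two points of a pair $e\subseteq V$. Given weights $g_e$, write $g[Z]$ for the total weight of the pairs contained in $Z$.

**Lemma 7.** *If $0\le g_e\le d_e^{-2}$ for all pairs $e$, then $V$ has a partition $V_1,\dots,V_q$ with*

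$$\sum_{j=1}^q\min\{1,g[V_j]\}\ge\frac{g[V]}{15}.$$

*Proof.* We use induction on $M$. If $g[V]\le1$, take the trivial partition. Otherwise let $I$ be a shortest interval of $V$ with $g[I]\ge1$. Let $\ell\ge2$ be its number of points, and put $d:=\lfloor\ell/2\rfloor$.

The pairs that meet $I$ and have distance at least $d$ weigh at most

$$2\ell\sum_{h\ge d}h^{-2}\le\frac{2(2d+1)}{d-1/2}\le12.$$

The pairs that meet $I$ and have distance less than $d$ have their smaller points among $\ell+d-1\le3d$ consecutive integers. Split these integers into three runs of at most $d$. The pairs starting in one run lie in an interval of at most $2d-1<\ell$ points, so they weigh less than one by the choice of $I$. In total, the pairs meeting $I$ weigh at most $15$.

Take $I$ as one part; it contributes one to the sum. Renumber $V\setminus I$ consecutively. Distances do not increase, so the hypothesis still holds. Since $g[V\setminus I]\ge g[V]-15$, induction completes the proof. □

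**Theorem 5.** *For every integer $M\ge2$ there is an instance of height two, with unit capacities and $|N|\le2M^3$, such that for all $k\ge1$,*

$$\rho(\mathcal F^k)\ge\frac{\ln M-1}{43\,k}.$$

*Proof.* The minimal elements are the points of $V$. For each pair $e\subseteq V$, add $n_e:=\lfloor M^2/d_e^2\rfloor$ *copies* of $e$, each having exactly the two points of $e$ as predecessors. All capacities are one, and $b=M^2$. Then $|N|\le M+M^3\pi^2/6\le2M^3$. For a copy $i$ of $e$, write $d_i:=d_e$.

Put $\varepsilon:=1/(M+2)$ and define

$$(x_i,y_i):=\begin{cases}(2\varepsilon,\ 0),& i\in V,\\ (\varepsilon,\ \varepsilon/15),& i\in N\setminus V.\end{cases}$$

*Claim.* $(x,y/k)\in\mathcal F^k$.

Fix $C\subseteq N$, and let $g_e$ be the number of copies of $e$ in $C$, divided by $M^2$. Take the partition from Lemma 7. Let $X_j$ consist of $V_j$ and all copies of pairs inside $V_j$. These ideals are disjoint. Give each of them weight $\varepsilon$ and a flow that sends $f_C(X_j)\ge M^2\min\{1,g[V_j]\}$ through $C$.

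An arc leaving $\hat0$ has load at most $M\varepsilon=1-2\varepsilon$. Every other arc has load at most $\varepsilon$, by disjointness. Lemma 3 therefore applies and gives

$$\phi_x(\chi^C)\ge\varepsilon M^2g[V]/15=y(C).$$

A $k$-valued vector $\mu\ge0$ is a sum of at most $k$ vectors of the form $\tau\chi^C$, each bounded above by $\mu$. Hence $\mu y\le k\phi_x(\mu)$, and Lemma 1 proves the claim.

Next we show that

$$\sum_{i\in N\setminus V}d_i\tilde y_i\le\frac{M^2}{\sqrt2}\,\tilde x(V)\qquad\text{for all }(\tilde x,\tilde y)\in\mathcal F. \tag{10}$$

It suffices to consider binary $\tilde x$. If $\tilde x(V)=v$, then copies of at most $\binom v2$ pairs carry flow, and each pair satisfies $n_ed_e^2\le M^2$. The Cauchy–Schwarz inequality gives

$$\Big(\sum_i d_i\tilde y_i\Big)^2\le\Big(\sum_i\tilde y_i\Big)\Big(\sum_i d_i^2\tilde y_i\Big)\le M^2\cdot M^2\binom v2,$$

which implies (10).

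Finally, $n_e\ge M^2/(2d_e^2)$ for every pair, so

$$\sum_{i\in N\setminus V}d_iy_i\ge\frac{\varepsilon M^2}{30}\sum_{d=1}^{M}\frac{M-d}{d}\ge\frac{\varepsilon M^3}{30}(\ln M-1).$$

At $x$, the right side of (10) equals $\sqrt2\,\varepsilon M^3$. Thus $(x,y/(k\rho))\in\mathcal F$ requires $30\sqrt2\,k\rho\ge\ln M-1$, and $30\sqrt2<43$. □

**Corollary 2.** *The supremum of $\rho(\mathcal F^k)$ over all instances of width at most $w$ is $\Theta(1+(\log w)/k)$, with absolute constants. The same holds when the instances are restricted to unit capacities and height two.*

*Proof.* The upper bound is Theorem 4. For the lower bound, use $\rho\ge1$ and, when $w\ge16$, Theorem 5 with $M=\lfloor(w/2)^{1/3}\rfloor$. □

*Remark 2.* The logarithm is caused by the precedences. Suppose $A=\emptyset$, let $(x,y)\in\widehat{\mathcal F}$, and include each element $i$ in $X$ independently with probability $x_i$. Then

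$$\mathbb E f_C(X)\ge b\Big(1-\prod_{i\in C}(1-u_ix_i/b)\Big)\ge(1-1/e)\min\Big\{b,\sum_{i\in C}u_ix_i\Big\}\ge(1-1/e)\,y(C).$$

By Lemma 2, even $\widehat{\mathcal F}$ has gap at most $e/(e-1)$. This is the familiar correlation gap estimate; see Agrawal et al. (2012).

## 7. Conclusion

One flow coefficient suffices for all capacities and budgets exactly when $\hat P$ is a lattice of width at most two. For orders of width $w$, allowing arbitrary coefficients on the binary variables lowers the worst-case gap from $w$ to $\Theta(\log w)$. No lifting of the binary variables can lower it further. A constant gap requires $\Omega(\log w)$ distinct flow coefficients in the worst case, and $\lceil2\log_2(2w)\rceil$ of them give a gap of at most $18$.

The constants in Section 6 have not been optimized, and that section gives no separation algorithm. We leave two questions open. Does a bounded number of flow coefficients describe $\mathcal F$ for every order of width two? Which classes of orders of unbounded width keep $\rho(\mathcal F^1)$ bounded?
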